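# A Matching-Preserving Rounding Method for Set Covering Problems, with an Application to Vector Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Round and Approx method of Bansal, Caprara and Sviridenko turns a subset-oblivious $\rho$-approximation algorithm for a set covering problem into one with asymptotic guarantee close to $\ln\rho+1$, provided the LP relaxation can be solved almost optimally. It does not apply to algorithms that cover some of the items by a matching. We extend it to algorithms that combine a matching with a subset-oblivious step, assuming that each set contains a bounded number of matched items and that a related LP can be solved almost optimally. The guarantee drops below $\ln \rho+1$ if, in addition, every set becomes cheap to cover once a few of its items are deleted.

For $d$-dimensional vector packing with fixed $d\ge3$, this gives a randomized polynomial-time algorithm with guarantee arbitrarily close to
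$$\alpha_d=\int_0^1\min\Big\{\frac{d+1}{2},\ \frac{1-(1-q)^d}{q}\Big\}\,dq .$$
We have $\alpha_3<1.652$, $\alpha_4<1.870$, and $\alpha_d\le\ln d+1/4$ for large $d$. The best published guarantees are $2$ for $d=3$ and slightly less than $\ln d+1$ for $d\ge4$. A deterministic variant has guarantee arbitrarily close to $\ln\frac{d+1}{2}+1$.

## 1 Introduction

We study how to round a Set Covering LP so that the items left uncovered still have a perfect matching. This lets us combine randomized rounding with matching algorithms.

Our application is $d$-Dim Vector Packing. The items are vectors in $[0,1]^d$, and they must be divided among as few bins as possible, with the sum in each bin at most $1$ in every coordinate. The problem models the placement of jobs on identical machines with $d$ resources. Throughout, $d$ is a constant. In this section guarantees are asymptotic, and an arbitrarily small additive $\varepsilon$ is omitted.

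### Literature review

Fernandez de la Vega and Lueker [6] obtained guarantee $d$, and Chekuri and Khanna [3] obtained $O(\ln d)$. Bansal, Caprara and Sviridenko [1] then introduced *Round and Approx* (R&A). It samples bins from a solution of the LP relaxation and passes the remaining items to an algorithm that is *subset oblivious*, meaning roughly that its cost on a random subset shrinks in proportion to the subset. Their main theorem improves the guarantee $\rho$ of such an algorithm to $\ln\rho+1$, which gives $\ln d+1$ for Vector Packing. Sandeep [10] proved that no guarantee $o(\ln d)$ is possible unless P = NP.

Bansal, Eliáš and Khan [2] reached $(d+1)/2$ by using two kinds of bins: bins with two items, found by matching, and bins with spare room in all coordinates but one. They also claimed $\ln\frac{d+1}{2}+1.5$ by combining this with R&A, but Kulik, Mnich and Shachnai [8, Appendix A] found a flaw in that analysis. The latter authors introduced iterative randomized rounding for this problem. They proved $4/3$ for $d=2$, and $\ln d+1-\chi(d)$ in general, where $0<\chi(d)<0.01$ for $d\ge3$. The best published guarantees are therefore $2$ for $d=3$ [2] and $\ln d+1-\chi(d)$ for $d\ge4$ [8].

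### Contribution and outline

Matching is not subset oblivious. If we keep each item of $n$ disjoint pairs with a small probability $q$, then about $2qn$ bins are still needed, rather than $qn$.

We avoid this loss by sampling *batches*. A batch consists of a constant number of bins whose removal leaves the matched items perfectly matchable, possibly with new partners. Our main observation, Lemma 2, is that this restriction is almost free: every packing can be regrouped into batches with an arbitrarily small fraction of additional bins. Iterated sampling of batches then shrinks the cost of the matching at the same rate as everything else.

Section 3 proves the resulting extension of the main theorem of [1]. Sections 4 and 5 apply it to Vector Packing and improve the guarantees of [1, 2, 8] for every $d\ge3$ (Table 1). Section 6 gives the deterministic variant, whose guarantee is $1/2$ below the one claimed in [2].

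Several ingredients come from earlier work. The weight vectors and the potential function of Section 6 are from [1]. The two kinds of bins and the bound $(d+1)/2$ are from [2], and we reprove them in the form we need. From [8] we take the repeated solution of the LP, and the idea that an optimal bin becomes easier once some of its items are covered. The restricted greedy phase of Duh and Fürer [4] for $k$-Set Cover also protects a final matching step, by a different argument.

## 2 Preliminaries

A Set Covering instance consists of a set $I$ of items and an implicitly given family $\mathcal C\subseteq2^I$ of *configurations*. We assume that $\mathcal C$ contains all singletons, is closed under taking subsets, and has a polynomial-time membership test. For $S\subseteq I$, let $\mathrm{opt}(S)$ be the least number of configurations that cover $S$. A set is *matchable* if it can be partitioned into configurations of size two. This can be tested, and a partition found, in polynomial time [5]. For $w\in\mathbb R^I$ we write $w(S)=\sum_{i\in S}w_i$.

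In $d$-Dim Vector Packing, item $i$ is a nonzero vector $v_i\in[0,1]^d$, and $C$ is a configuration if $\sum_{i\in C}v_i^t\le1$ for $t=1,\dots,d$.

Constants, including those in $O(\cdot)$, may depend on the problem and the accuracy parameters but not on the instance. An algorithm has *asymptotic guarantee* $\alpha$ if it uses at most $\alpha\,\mathrm{opt}(I)+O(1)$ configurations. For a randomized algorithm we require this with probability at least $1-2^{-|I|}$.

We use two known facts. PTAS stands for polynomial-time approximation scheme.

**Theorem 1** ([1, Theorem 1], see also [9]). *Let $\mathcal P$ be an implicitly given family of sets covering $S$. If $\max_{P\in\mathcal P}g(P)$ has a PTAS for $g\in\mathbb R_+^S$, then so does the LP*
$$\min\Big\{\sum_{P\in\mathcal P}x_P:\ \sum_{P\ni i}x_P\ge1\ \ (i\in S),\ \ x\ge0\Big\}.\tag{1}$$

**Lemma 1** (see [3]). *Consider the polytope of fractional assignments of items to $n$ bins with $d$ capacity constraints each, and possibly one more bin without constraints. In a vertex, at most $dn$ items are split between bins.*

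Indeed, the number of positive variables in a vertex is at most the number of items plus $dn$.

## 3 The General Method

We first describe the algorithms that the method improves.

**Definition 1.** Let $\rho\ge1$ and $r\in\mathbb N\cup\{\infty\}$. A Set Covering problem is *$(\rho,r)$-splittable* if for each fixed $\varepsilon>0$ there are constants $k,K,\psi\ge1$ for which the following holds. Each instance has a set $B\subseteq I$ of *big* items and vectors $w^1,\dots,w^k\in\mathbb R_+^I$. In polynomial time one can compute a matchable set $U\subseteq B$ and, for any given $S\subseteq I$, a cover of $S$ by $\mathrm{appr}(S)$ configurations. These satisfy:

- (i) $|C\cap B|\le K$ and $w^j(C)\le\psi$ for all $C\in\mathcal C$ and all $j$;
- (ii) $\mathrm{appr}(S)\le\max_jw^j(S)+\varepsilon\,\mathrm{opt}(I)+O(1)$ for all $S\subseteq I$;
- (iii) $|U|/2+\max_jw^j(I\setminus U)\le(\rho+\varepsilon)\,\mathrm{opt}(I)+O(1)$;
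- (iv) if $r<\infty$, every $C\in\mathcal C$ has a subset $D\subseteq C\cap B$ with $|D|\le r$ and $\max_jw^j(C\setminus D)\le1+\varepsilon$.

Covering $U$ by pairs and $I\setminus U$ by (ii) thus gives a guarantee close to $\rho$. A subset-oblivious $\rho$-approximation algorithm in the sense of [1], with non-negative vectors, is the case $B=U=\emptyset$, $r=\infty$, after its vectors are multiplied by $\rho$.

Let $L$ be a positive integer, and let $S\subseteq I$ be such that $S\cap U$ is matchable. A *batch* of $S$ is a set $P\subseteq S$ such that $\mathrm{opt}(P)\le L$ and $(S\setminus P)\cap U$ is matchable. The *batch LP* of $S$ is (1) with $\mathcal P$ the family of batches of $S$. The pairs of a matching of $S\cap U$ and the singletons of $S\setminus U$ are batches, so a solution of value at most $|S|$ is always available.

The method has two constant parameters, $L$ and $p\in(0,1]$. Put $N=|I|+1$ and $q_h=(1-1/N)^h$. Let $H$ be the largest $h$ with $q_h\ge p$, so that $H\le N\ln(1/p)$.

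1. Compute $U$ and set $S_0=I$.
2. For $h=0,\dots,H-1$, find a near-optimal solution $x$ of the batch LP of $S_h$, of value $z_h\le|I|$. Select one batch, namely $P$ with probability $x_P/N$, and select $P=\emptyset$ with the remaining probability. Cover $P$ by at most $L$ configurations and set $S_{h+1}=S_h\setminus P$.
3. Cover $S_H\cap U$ by a perfect matching, and $S_H\setminus U$ by the algorithm in (ii).

By induction, every $S_h\cap U$ is matchable. Define the non-increasing functions
$$G_r(q)=\frac{1-(1-q)^{r+1}}{q}=\sum_{j=0}^r(1-q)^j,\qquad G_\infty(q)=\frac1q .$$

**Theorem 2.** *Consider a $(\rho,r)$-splittable problem and let $\mu\ge1$. Suppose that, for all fixed $L$ and $\varepsilon>0$, one can find in polynomial time a solution of the batch LP of value at most $\mu+\varepsilon$ times the optimum plus $O(1)$, together with a cover of each batch in its support by at most $L$ configurations. Then for every fixed $\varepsilon'>0$ there is a randomized polynomial-time algorithm with asymptotic guarantee*
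$$\int_0^1\min\{\rho,\ \mu G_r(q)\}\,dq+\varepsilon' .\tag{2}$$
*If $U$ is always empty, the assumption is needed only for $L=1$, that is, for the usual LP relaxation of the residual instances.*

**Corollary 1.** *If moreover $\mu<\rho$, the integral in (2) equals $\mu(\ln(\rho/\mu)+1)$ for $r=\infty$, and is strictly smaller for every finite $r$.*

The case $U=\emptyset$, $r=\infty$ is the guarantee of [1, Theorem 2]. The proof needs two lemmas. The first compares the batch LP with the integer optimum.

**Lemma 2.** *For every $\varepsilon>0$ there is an $L$, depending only on $K$ and $\varepsilon$, such that each $S\subseteq I$ with $S\cap U$ matchable is covered by at most $(1+\varepsilon)\,\mathrm{opt}(S)/L+1$ batches of $S$.*

**Proof.** Partition $S$ into configurations $C_1,\dots,C_{n'}$, where $n'=\mathrm{opt}(S)$, and let $M$ be a perfect matching of $S\cap U$. Form a multigraph on $\{1,\dots,n'\}$ with one edge for each pair of $M$ whose items lie in different configurations. Its degrees are at most $K$. Let $F$ consist of a rooted spanning tree of each component, and put $s=\lceil3/\varepsilon\rceil+1$.

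While some non-root vertex has a subtree with at least $s$ vertices, take a lowest such vertex and detach its subtree by cutting the edge to its parent. This cuts at most $n'/s$ edges. It leaves connected *pieces* with at most $1+K(s-1)\le Ks$ vertices each.

Define the *size* of a piece as its number of vertices plus the number of cut edges incident with it. Each size is at most $L_0=Ks(K+1)$, and the sizes sum to at most $n'(1+2/s)$. Let $L=sL_0$, and gather the pieces by Next Fit into groups of total size at most $L$. Every group but the last has size more than $L-L_0$, so the number of groups is at most
$$\frac{n'}{L}\cdot\frac{s+2}{s-1}+1\le(1+\varepsilon)\frac{n'}{L}+1 .$$

Fix a group, with vertex set $Z$. It remains to extend $\bigcup_{l\in Z}C_l$ to a batch. Let $T$ be a tree of $F-Z$. If $T$ is a whole tree of $F$, then $M$ matches the items of $U$ in the configurations of $T$ among themselves.

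Otherwise we match all but at most one of these items, as in the standard spanning-tree construction of a join. Root $T$ and process children before parents. At vertex $l$, call an item of $C_l\cap U$ *open* if it has not been matched with an item of a child. Suppose $l$ is not the root and has an odd number of open items. Then use the pair of $M$ that corresponds to the edge from $l$ to its parent. Both its items are still available, since the pairs of $M$ are disjoint. Now pair the remaining open items of $C_l$ arbitrarily. These pairs are configurations because they are subsets of $C_l$. Only at the root can an item be left over.

Let $P$ consist of $\bigcup_{l\in Z}C_l$ and the leftover items. Then $(S\setminus P)\cap U$ is matchable. A tree with a leftover item is joined to $Z$ by an edge of $F$. This edge was cut, since $Z$ is a union of pieces, and different trees have different such edges. Covering the leftover items by singletons therefore shows that $\mathrm{opt}(P)$ is at most the size of the group. Hence $P$ is a batch. ∎

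From now on $0<\varepsilon\le1$, $n=\mathrm{opt}(I)$, and $L$ is as in Lemma 2. If $U=\emptyset$, the conclusion of that lemma is trivial with $L=1$, and we use this value. In either case,
$$Lz_h\le(\mu+\varepsilon)(1+\varepsilon)\,\mathrm{opt}(S_h)+O(1).\tag{3}$$
In particular, $z_h=O(n)$.

The second lemma compares $S_h$ with a subset that keeps each item independently with probability $q_h$.

**Lemma 3.** *Let $\Lambda$ be a constant. Let $f^1,\dots,f^k$ be functions of $S\subseteq I$ and $\pi\in[0,1]$, polynomial in $\pi$, such that each $f=f^j$ satisfies:*

- *(a) $f(\cdot,\pi)$ is non-decreasing and submodular, and $f(S,\pi)-f(S\setminus P,\pi)\le\Lambda$ whenever $\mathrm{opt}(P)\le L$;*
- *(b) $\sum_{i\in S}\big(f(S,\pi)-f(S\setminus\{i\},\pi)\big)=\pi\,\partial_\pi f(S,\pi)$;*
- *(c) $|\partial_\pi^2f(S,\pi)|\le\Lambda|I|$.*

*Then $E\big[\max_jf^j(S_h,1)\big]\le\max_jf^j(I,q_h)+O(\sqrt n)$ for every $h\le H$.*

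**Proof.** Fix $f=f^j$. For $0\le g\le h$ put $\pi_g=q_h/q_g$ and $X_g=f(S_g,\pi_g)$. Then $X_0=f(I,q_h)$, $X_h=f(S_h,1)$, and $\pi_{g+1}-\pi_g=\pi_{g+1}/N$.

Condition on the iterations that produce $S_g$. Each item of $S_g$ lies in the next batch with probability at least $1/N$. By submodularity, removing the batch lowers $f$ by at least the sum of the decreases caused by removing its items singly. Using (b), and then Taylor's formula with (c), we get
$$E[X_{g+1}]\le f(S_g,\pi_{g+1})-\frac{\pi_{g+1}}{N}\,\partial_\pi f(S_g,\pi_{g+1})\le X_g+\frac{\Lambda}{N}.$$
Moreover, $X_{g+1}$ differs from $f(S_g,\pi_{g+1})$ by at most $\Lambda$, and does so with probability at most $z_g/N$. Its conditional variance is therefore $O(n/N)$.

It follows that $X_h\le X_0+\Lambda h/N+Y^j$, where $Y^j$ is a sum of $h=O(N)$ martingale differences and $E[(Y^j)^2]=O(n)$. Finally, $E[\max_jY^j]\le\sum_jE|Y^j|=O(\sqrt n)$. ∎

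**Proof of Theorem 2.** We bound the expected costs of Steps 3 and 2 in turn.

*Step 3.* Let $V^j(S)=|S\cap U|/2+w^j(S\setminus U)$. By (ii), Step 3 costs at most $\max_jV^j(S_H)+\varepsilon n+O(1)$. By (i), the functions $\pi V^j(S)$ satisfy Lemma 3 with $\Lambda=L(K+\psi)$. Since $q_H\le p+2/N$, Property (iii) bounds the expected cost of Step 3 by
$$\rho pn+2\varepsilon n+O(\sqrt n).\tag{4}$$

*Step 2.* We claim that
$$E[\mathrm{opt}(S_h)]\le q_hG_r(q_h)\,n+2\varepsilon n+O(\sqrt n).\tag{5}$$
This is trivial for $r=\infty$. Otherwise, partition $I$ into configurations $C_1,\dots,C_n$ and choose $D_l\subseteq C_l$ as in (iv). For $S\subseteq I$ put
$$a_l=|S\cap D_l|\le r,\qquad b_l^j=\frac{w^j\big(S\cap(C_l\setminus D_l)\big)}{1+\varepsilon}\in[0,1],$$
$$f^j(S,\pi)=\sum_{l=1}^n\Big(1-(1-\pi)^{a_l}(1-\pi b_l^j)\Big).$$

We check the hypotheses of Lemma 3. Removing an item of $S\cap D_l$ lowers $f^j$ by $\pi(1-\pi)^{a_l-1}(1-\pi b_l^j)$, which is at most $1$. Removing another item $i\in S\cap C_l$ lowers it by $\pi(1-\pi)^{a_l}w_i^j/(1+\varepsilon)$, which is at most $w_i^j$. These amounts are non-negative and do not decrease as $S$ shrinks. Together with (i) and $D_l\subseteq B$, this gives (a). Summing them gives (b). Each term of $f^j$ has second derivative at most $r(r+1)$ in absolute value, which gives (c). We may take $\Lambda=L(K+\psi)+r(r+1)$.

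To cover $S$, use $C_l$ whenever $a_l>0$, and apply (ii) to the set $Q$ of remaining items. Since $f^j(S,1)=|\{l:a_l>0\}|+w^j(Q)/(1+\varepsilon)$, we obtain
$$\mathrm{opt}(S)\le(1+\varepsilon)\max_jf^j(S,1)+\varepsilon n+O(1).$$
Also $f^j(I,q)\le n\big(1-(1-q)^{r+1}\big)=qG_r(q)\,n\le n$. Lemma 3 now yields (5).

Iteration $h$ costs at most $L\,E[z_h]/N$ in expectation. As $G_r$ is non-increasing,
$$\frac{q_hG_r(q_h)}{N}=(q_h-q_{h+1})\,G_r(q_h)\le\int_{q_{h+1}}^{q_h}G_r(q)\,dq .$$
By (3), (5) and $H\le N\ln(1/p)$, the expected cost of Step 2 is at most
$$\mu n\int_p^1G_r(q)\,dq+(3\mu+2)\,\varepsilon n\ln(1/p)+O(\sqrt n).\tag{6}$$

The infimum over $p$ of $\rho p+\mu\int_p^1G_r$ is the integral in (2), again because $G_r$ is non-increasing. Choose first $p$ and then $\varepsilon$, and absorb $O(\sqrt n)$ into $\varepsilon n+O(1)$. By (4) and (6), the expected cost is then at most $An+O(1)$, with $A$ as close to that integral as we wish.

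By Markov's inequality, a run exceeds $1+\varepsilon$ times this bound with probability at most $1/(1+\varepsilon)$. The best of $\lceil|I|/\varepsilon\rceil$ independent runs exceeds it with probability at most $2^{-|I|}$. ∎

## 4 A Subset-Oblivious Algorithm for Loose Configurations

We now construct the vectors $w^j$ for $d$-Dim Vector Packing. Let $1/\varepsilon\ge2$ be an integer, and put
$$\delta=\frac{\varepsilon}{2d},\qquad K=\frac d\delta,\qquad\gamma=\frac1{2K}.$$
An item is *big* if $\|v_i\|_\infty>\delta$, and *small* otherwise. A configuration has at most $K$ big items.

Coordinate $t$ is *tight* for a configuration if its big items sum to more than $1-\gamma$ in that coordinate. A configuration is *loose* if it has at most one tight coordinate. As in [2], we round all coordinates but one to a fixed grid, and treat the remaining one by the linear grouping of [6].

**Lemma 4.** *In polynomial time one can compute a partition of $I$ into $O(1)$ types, each consisting only of big or only of small items, and vectors $w^1,\dots,w^k\in\mathbb R_+^I$ with $k=O(1)$, such that:*

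- *(a) each $w^j$ is constant on every big type, and $w^j(C)\le3K$ for all $C\in\mathcal C$;*
- *(b) $w^j(C)\le1+4\varepsilon$ if $C$ is loose or is a single big item;*
- *(c) any $S\subseteq I$ can be packed in polynomial time into $\max_jw^j(S)+2\varepsilon\,\mathrm{opt}(I)+O(1)$ bins.*

**Proof.** *Types.* Give item $i$ the *mass* $m_i=1$ if it is big, and $m_i=\|v_i\|_\infty$ if it is small. Let $a_i=v_i/m_i\in[0,1]^d$. The small items of a configuration have mass at most $d$, so the whole configuration has mass at most $2K$. Hence $m(I)\le2K\,\mathrm{opt}(I)$. Put
$$\beta=\varepsilon\gamma,\qquad\eta=\frac{\beta}{2K},\qquad\Gamma=2(1+1/\eta)^d,\qquad\xi=\frac{\varepsilon}{2Kd\Gamma}.$$

The *class* of $i$ records whether $i$ is big, and the vector $\lfloor a_i/\eta\rfloor$. There are at most $\Gamma$ classes.

For each coordinate $t$, form a grid from the multiples of $\eta$ in $[0,1]$ and at most $1/\xi$ mass quantiles of the numbers $a_i^t$. We choose the quantiles so that the items with $a_i^t$ strictly between two consecutive grid points have mass at most $\xi m(I)$. Let $\hat a_i$ be $a_i$ rounded down to these grids. The *type* $\tau(i)$ records whether $i$ is big, and the vector $\hat a_i$, which we also write $\hat a_{\tau(i)}$. There are $O(1)$ types.

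*Patterns and weights.* A *$t$-pattern* is a non-negative vector $c$ indexed by types and integral on big types, such that
$$\sum_\tau c_\tau\le2K,\qquad\sum_\tau c_\tau\hat a_\tau^t\le1,\qquad\sum_\tau c_\tau\hat a_\tau^{t'}\le1-\beta\quad(t'\ne t).$$
We also admit the unit vector of any big type as a *single pattern*. The patterns form a union of $O(1)$ polytopes, each with $O(1)$ vertices. Let $\mathcal V$ be the set of all these vertices. Let $m_\tau(S)$ be the mass of type $\tau$ in $S$, and define
$$\ell(S)=\min\Big\{\sum_{c\in\mathcal V}x_c:\ \sum_{c\in\mathcal V}x_cc_\tau\ge m_\tau(S)\ \text{ for all }\tau,\ \ x\ge0\Big\}.$$

The dual feasible region consists of all $u\ge0$ with $u\cdot c\le1$ for every pattern $c$. It does not depend on $S$. In it, $u_\tau\le1$ for big types. For small types $u_\tau\le2$, since $1-\beta$ times the unit vector of $\tau$ is a pattern. Let $u^1,\dots,u^k$ be the vertices of this region, and set
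$$w_i^j=(1+\varepsilon)\,m_i\,u^j_{\tau(i)} .$$
By duality, $\max_jw^j(S)=(1+\varepsilon)\ell(S)$. Also $w^j(C)\le\frac32(K+2d)\le3K$ for $C\in\mathcal C$, so (a) holds.

*Proof of (b).* The claim is clear for a single big item. Let $C$ have no tight coordinate other than $t$. Set $c_\tau=m_\tau(C)$ for big types and $c_\tau=(1-\varepsilon)m_\tau(C)$ for small types. In a coordinate $t'\neq t$ the big items have some load $y\le1-\gamma$, so the load of $c$ is at most $y+(1-\varepsilon)(1-y)\le1-\beta$. Thus $c$ is a $t$-pattern, and $w^j(C)\le(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$.

*Proof of (c).* Round up a basic optimal solution for $\ell(S)$. This gives $\ell(S)+O(1)$ bins, each with a pattern. Assign the items of $S$ to these bins within the amounts their patterns allow, big items integrally and small items fractionally. Bins with single patterns are already feasible. Label each other bin with a $t$ for which its pattern is a $t$-pattern.

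Fix $t$ and a class. Lay out on an interval all the mass of this class that is assigned to bins labelled $t$, in non-increasing order of $a_i^t$. Each big item occupies a unit subinterval. Let $s=\lfloor\xi m(I)\rfloor+1$. Set aside the first $s$ units of mass, and move the mass at each later position $y$ to the bin that held position $y-s$. Big items remain unsplit because $s$ is an integer.

Suppose that mass of item $i$ replaces mass of item $i'$. Then $a_i^t\le\hat a_{i'}^t$. Otherwise $\hat a_{i'}^t<a_i^t\le a_{i'}^t$, and all the mass between the two positions would have its $t$-th coordinate strictly between two consecutive grid points, contradicting $s>\xi m(I)$. In every other coordinate $a_i^{t'}\le\hat a_{i'}^{t'}+\eta$, because $i$ and $i'$ have the same class.

After we do this for all $t$ and all classes, a bin labelled $t$ has true load at most $1$ in coordinate $t$, and at most $1-\beta+2K\eta=1$ in the others. The mass set aside is at most $d\Gamma s\le\varepsilon\,\mathrm{opt}(I)+d\Gamma$. We put it into new bins, with mass at most $1$ in each and with big items alone.

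We now have $n'\le\ell(S)+\varepsilon\,\mathrm{opt}(I)+O(1)$ feasible bins, in which only small items are split. Fix the big items and reassign the small ones according to a vertex of the assignment polytope. By Lemma 1, at most $dn'$ of them are split. Any $1/\delta$ small items fit in a bin, so the split ones need at most $\varepsilon n'/2+1$ further bins. This proves (c). ∎

## 5 Improved Approximation for $d$-Dim Vector Packing

We verify the two hypotheses of Theorem 2.

**Lemma 5.** *For fixed $d\ge3$, $d$-Dim Vector Packing is $\big(\frac{d+1}{2},\,d-1\big)$-splittable.*

**Proof.** Let $B$ be the set of big items, take the vectors of Lemma 4, and put $\theta=1+4\varepsilon$. We prove the properties of Definition 1 with a fixed multiple of $\varepsilon$ in place of $\varepsilon$, which suffices. Properties (i) and (ii) follow from Lemma 4.

If coordinate $t$ is tight for $C$, some big item $i_t\in C$ has $v_{i_t}^t\ge(1-\gamma)/K\ge\gamma$. Call it the *representative* of $t$. Once it is deleted, $t$ is no longer tight. Deleting the representatives of all tight coordinates but one therefore leaves a loose configuration. By Lemma 4(b), Property (iv) holds with $r=d-1$.

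For (iii), we first show that a suitable $U$ exists. Take an optimal packing and treat its bins in two cases.

*Case 1: the bin $C$ has a set $D$ of big items such that $C\setminus D$ is loose and $\lceil|D|/2\rceil\le(d-1)/2$.* Put $\lfloor|D|/2\rfloor$ disjoint pairs from $D$ into $U$. For every $j$, the contribution of $C$ to $|U|/2+w^j(I\setminus U)$ is at most
$$\theta\big(\lceil|D|/2\rceil+1\big)\le\theta\,\frac{d+1}{2}.$$
If $d$ is odd, every bin falls under this case. If $d$ is even, it is enough that $|D|\le d-2$. This can be achieved when some coordinate is not tight. It can also be achieved when two coordinates have the same representative, by exempting a third coordinate.

*Case 2: all other bins.* Here $d$ is even and $C$ has $d$ distinct representatives $i_1,\dots,i_d$. Let $Q=C\setminus\{i_1,\dots,i_d\}$. Both $Q\cup\{i_1\}$ and $Q\cup\{i_2\}$ are loose.

Form disjoint couples $C,C'$ of such bins in which $i_2$ and $i_2'$ have the same type. Only $O(1)$ bins remain uncoupled, and each contributes at most $3K$. For each couple, put $i_1,\dots,i_d$ and $i_3',\dots,i_d'$ into $U$. They form $d-1$ pairs, each inside one bin. Since $w^j_{i_2}=w^j_{i_2'}$, the other items of the couple have weight
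$$w^j(Q\cup\{i_2\})+w^j(Q'\cup\{i_1'\})\le2\theta .$$
The couple thus contributes at most $d-1+2\theta\le\theta(d+1)$.

Hence some matchable $U$ satisfies
$$|U|/2+\max_jw^j(I\setminus U)\le\theta\,\frac{d+1}{2}\,\mathrm{opt}(I)+O(1).$$
The left side depends only on the numbers $n_\tau$ of items of each big type $\tau$ outside $U$. We enumerate the polynomially many choices of these numbers. To test one, take the graph on $B$ whose edges are the pairs that fit in a bin. For each $\tau$, add $n_\tau$ new vertices adjacent exactly to the items of type $\tau$. The choice is attainable if and only if this graph has a perfect matching. So the best $U$ can be found in polynomial time. ∎

**Lemma 6.** *For fixed $d$ and $L$, the batch LP of $d$-Dim Vector Packing has a PTAS that also packs each batch in its support into $L$ bins.*

**Proof.** By Theorem 1, it suffices to give a PTAS for finding a batch of $S$ of maximum profit $g(P)$, together with its packing. We use the enumeration technique of Frieze and Clarke [7].

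Let $P^*$ be optimal, and let $s=\lceil dL/\varepsilon\rceil$. Guess the at most $LK$ items of $P^*\cap U$, the $s$ most profitable items of $P^*\setminus U$, and the bins of all these items. Reject a guess if it overfills a bin, or if the items of $S\cap U$ not guessed are not matchable. If $P^*\setminus U$ has fewer than $s$ items, then $P^*$ itself is among the guesses.

Otherwise, consider the remaining items of $S\setminus U$ whose profit is at most that of each of the $s$ guessed items. Assign them fractionally to the residual capacities so as to maximize profit, with an extra bin for rejected items. Take an optimal vertex and discard the split items. The result is a batch, since no item of $U$ was added. For the correct guess, Lemma 1 bounds the loss by $dL\cdot g(P^*)/s\le\varepsilon g(P^*)$. ∎

Theorem 2 with $\rho=(d+1)/2$, $r=d-1$ and $\mu=1$ now gives the following.

**Theorem 3.** *For fixed $d\ge3$ and $\varepsilon>0$, $d$-Dim Vector Packing has a randomized polynomial-time algorithm with asymptotic guarantee $\alpha_d+\varepsilon$, where*
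$$\alpha_d=\int_0^1\min\Big\{\frac{d+1}2,\frac{1-(1-q)^d}{q}\Big\}\,dq=\min_{0\le y\le1}\Big(\frac{d+1}{2}(1-y)+\sum_{j=1}^d\frac{y^j}{j}\Big).$$

The second form comes from the substitution $y=1-p$. By Corollary 1, $\alpha_d<\ln\frac{d+1}2+1\le\ln d+0.6$ for all $d\ge3$. Taking $p=1.6/d$ gives
$$\alpha_d\le\sum_{j=1}^d\frac1j+0.8-\int_0^{1.6}\frac{1-e^{-x}}{x}\,dx+o(1)\le\ln d+0.244+o(1).$$
The last row of Table 1 uses $y=0.618,\ 0.691,\ 0.741,\ 0.777,\ 0.857$.

| $d$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| [1] and [8] | 2.099 | 2.387 | 2.610 | 2.792 | 3.303 |
| [2] | 2 | 2.5 | 3 | 3.5 | 5.5 |
| Theorem 4 (deterministic) | 1.694 | 1.917 | 2.099 | 2.253 | 2.705 |
| Theorem 3 (randomized) | **1.652** | **1.870** | **2.049** | **2.201** | **2.648** |

Table 1: Asymptotic guarantees, rounded up, without the additive $\varepsilon$.

A standard argument removes the additive constant.

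**Corollary 2.** *For fixed $d\ge3$ and $\varepsilon>0$, a randomized polynomial-time algorithm uses at most $(\alpha_d+\varepsilon)\,\mathrm{opt}(I)$ bins with probability at least $1-2^{-|I|}$.*

**Proof.** By Theorem 3 we may assume that $n=\mathrm{opt}(I)$ is bounded by a constant, and we guess it. The case $n=1$ is trivial. At most $d^2n^2$ items have $\|v_i\|_\infty>1/(dn)$, so we can guess their bins. Assign the other items by Lemma 1. The at most $dn$ split items fit in one more bin. Finally, $n+1\le\frac32n$ for $n\ge2$, and $\alpha_d\ge\alpha_3>\frac32$. ∎

## 6 Derandomization

Lemma 2 also allows the greedy derandomization of [1, Section 8] to be run on batches. The resulting bound does not use Property (iv).

**Theorem 4.** *Under the assumptions of Theorem 2, suppose that $\mu<\rho$, that the assumed algorithms are deterministic, and that the vectors $w^j$ are computable in polynomial time. Then for every fixed $\varepsilon'>0$ there is a deterministic polynomial-time algorithm with asymptotic guarantee $\mu(\ln(\rho/\mu)+1)+\varepsilon'$. In particular, $d$-Dim Vector Packing with fixed $d\ge3$ has one with guarantee $\ln\frac{d+1}{2}+1+\varepsilon'$.*

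**Proof.** Let $\varepsilon<1/3$, let $V^j$ be as in the proof of Theorem 2, and put $\sigma=\varepsilon/(L(K+\psi))$. Define
$$\Phi(S)=\ln\Big(\frac1k\sum_{j}e^{\sigma V^j(S)}\Big),$$
so that $\sigma\max_jV^j(S)-\ln k\le\Phi(S)\le\sigma\max_jV^j(S)$.

For the current set $S$, let $\lambda$ be the probability vector with $\lambda_j$ proportional to $e^{\sigma V^j(S)}$, and let $V=\sum_j\lambda_jV^j$. Then
$$\Phi(S)=\sigma V(S)-\sum_j\lambda_j\ln(k\lambda_j)\le\sigma V(S).$$

In Step 2 we now select a batch $P$ in the support of $x$ whose value $V(P)$ is at least $1-\varepsilon$ times the largest one. Constant relative precision in $\lambda$ suffices for this. By (3), every $z_h$ is at most some $z=(\mu+\varepsilon)(1+\varepsilon)n/L+O(1)$, and we may assume $z\ge1$. Since $x$ covers $S$, we have $V(P)\ge(1-\varepsilon)V(S)/z$.

Now $\sigma V^j(P)\le\varepsilon$, and $e^{-a}\le1-(1-\varepsilon)a$ for $0\le a\le\varepsilon$. Therefore
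$$\Phi(S\setminus P)-\Phi(S)=\ln\sum_j\lambda_je^{-\sigma V^j(P)}\le-(1-\varepsilon)\,\sigma V(P)\le-\frac{1-2\varepsilon}{z}\,\Phi(S).$$
After $h=\lceil z\ln(\rho/\mu)/(1-2\varepsilon)\rceil$ iterations, it follows that
$$\max_jV^j(S_h)\le\frac\mu\rho\max_jV^j(I)+\frac{\ln k}{\sigma}.$$
By (ii) and (iii), stopping here and applying Step 3 costs at most $Lh+(\mu+2\varepsilon)n+O(1)$ in total. The coefficient of $n$ in this bound tends to $\mu(\ln(\rho/\mu)+1)$ as $\varepsilon\to0$.

We do not know $n$, but $h=O(|I|)$, so we try every stopping point and return the best cover. The last claim follows from Lemmas 4, 5 and 6. ∎

## 7 Final Remarks

We do not improve the known guarantees for $d=2$ or for geometric bin packing. The exponent in our running times depends on $d$ and $\varepsilon$. Also, Lemma 2 starts from an integral packing, so our bounds compare with $\mathrm{opt}(I)$. Unlike those of [1], they do not bound the integrality gap of the usual LP relaxation.

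It is natural to ask whether the method can preserve a partition into triples rather than pairs. Our repair argument does not extend directly, because using or omitting one tree edge corrects a parity but not an arbitrary residue modulo $3$. It is also open whether $d=3$ admits asymptotic guarantee $3/2$.
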